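\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CL}{\mathcal L}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CU}{\mathcal U}
\newcommand{\dl}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\qv}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[A short proof of a partially observed maximum principle]{A short proof of the stochastic maximum principle for partially observed SPDEs with convex control set}
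\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 93E11, 60H15, 49K45}
\keywords{Partially observed optimal control, stochastic partial differential equations, stochastic maximum principle, Girsanov transformation}

\begin{abstract}
In this paper, we give a short proof of the stochastic maximum principle of Bao, Cao and Qian for a stochastic partial differential equation with finite-dimensional noisy observations and a convex control set, and of the accompanying formula for the gradient of the cost. We write the difference of two costs as a single expectation under the measure of the \emph{perturbed} control. The proof then needs no variational equation and no rate of convergence for the Girsanov density. The observation function is assumed to be bounded with bounded derivative. The control, the state and the adjoint processes are assumed to have a moment of some order greater than one, which covers the usual square-integrable setting. In that setting the gradient formula holds in all directions with a moment of order greater than two.
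\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a separable Hilbert space $H$, for instance $L^2$ of a bounded interval. We study the controlled stochastic partial differential equation (SPDE)
\begin{equation}\label{sde}
dX(t)=[AX(t)+F(X(t),u(t))]\,dt+G(X(t),u(t))\,dW(t),\qquad X(0)=X_0\in H,
\end{equation}
on a filtered probability space $(\Omega,\CF,\{\CF_t\},\PP)$ with the usual conditions. The noise $W$ is a Wiener process in a separable Hilbert space $E$ with nuclear covariance $\CQ$. Control actions are chosen from a convex subset $\CU$ of a separable Hilbert space $U$.

The controller sees only an $\rr^d$-valued process $Y$, whose augmented filtration is $\{\CF^Y_t\}$. Under $\PP$ this process is a standard $\{\CF_t\}$-Brownian motion independent of $W$. A \emph{control} is a $U$-valued, $\CF^Y$-progressively measurable process $u$ with $\int_0^T|u|^2dt<\infty$ a.s., and $X^u$ is its state. Given a bounded function $h:H\to\rr^d$, put
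\begin{equation}\label{M}
M^u:=\exp\Big\{\int_0^Th(X^u(t))\,dY(t)-\frac12\int_0^T|h(X^u(t))|^2dt\Big\},\qquad d\QQ^u:=M^u\,d\PP .
\end{equation}
By Girsanov's theorem,
\begin{equation}\label{Y}
dY(t)=h(X^u(t))\,dt+dB^u(t),
\end{equation}
where, under $\QQ^u$, the process $B^u$ is a Brownian motion and $W$ is still a $\CQ$-Wiener process, independent of $B^u$. The cost is
\begin{equation}\label{J}
J(u):=\EE^{\QQ^u}[Z^u],\qquad Z^u:=\int_0^TL(X^u(t),u(t))\,dt+\Phi(X^u(T)).
\end{equation}
Let $\CU_{ad}$ be the set of $\CU$-valued controls for which $Z^u$ is $\QQ^u$-integrable.

\medskip
\noindent\textbf{Problem}: minimize $J(u)$ over $u\in\CU_{ad}$.
\medskip

Necessary conditions for partially observed systems in infinite dimensions go back to Bensoussan and Viot \cite{BV75} for linear equations and to Ahmed \cite{Ahm96} for additive noise. For the problem above, the stochastic maximum principle (SMP) is due to Bao, Cao and Qian \cite[Theorem 2.3]{BCQ25}. Their proof combines the method of Li and Tang \cite{LT95,Tan98} with that of Bensoussan \cite{Ben83}. The density is treated as a second state variable, and a variational equation is introduced for each of the two variables. One then needs the convergence of both difference quotients, an explicit solution of the second variational equation, and two duality relations. The later extensions to nonconvex control sets \cite{CQY25} and to systems with jumps \cite{QYCZ26} also use variational equations.

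The closest earlier arguments are those of Tang and Meng \cite{TM16} and of Meng, Shi and Tang \cite{MST17}, for finite-dimensional mean-field and forward-backward systems, respectively. They already replace the variational equations by an exact formula for the difference of two costs in terms of the Hamiltonian, and we take that idea from them. The formula in \cite[Lemma 2.3]{TM16} is built around the measure of the unperturbed control. It comes from two duality relations, one for the state and one for the density. It contains three terms involving the difference of the two densities, and it is used together with a Lipschitz estimate for the density as a function of the control \cite[Lemma 2.2]{TM16}.

Our contribution is to remove this analysis of the density. We take the expectation under the measure of the perturbed control. One application of It\^o's formula then gives an identity for the difference of the costs in which no difference of densities occurs (Lemma~\ref{lem:id}). Dividing it by the size of the perturbation and using Vitali's theorem gives the gradient of $J$, and the SMP follows. All that is needed of the densities is that they have bounded moments and converge in probability, and both facts can be read off from \eqref{M}. The hypotheses are those of \cite{BCQ25}, with two conditions that are implicit there written out: $h$ has a bounded derivative, and the processes in the statement have suitable moments; see Remarks~\ref{rem:ass} and~\ref{rem:mom}.

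The two ingredients of the identity are classical. Pairing the adjoint process with a finite increment of the state goes back to Rozonoer \cite{Roz59}. Evaluating the remaining cost of one control under the law of another belongs to the martingale approach of Davis and Varaiya \cite{DV73}, and is known in discrete time as the performance difference lemma \cite{KL02}.

Section~\ref{sec:main} contains the assumptions, the theorem and its proof. Section~\ref{sec:end} has some concluding remarks.

\section{Preliminaries and main results}\label{sec:main}

\subsection{Notation and assumptions}

We write $|\cdot|$ and $\qv{\cdot,\cdot}$ for norms and pairings when the space is clear, and $\EE$ for $\EE^\PP$. A repeated index $k$ is summed from $1$ to $d$. The constant $K$ may change from line to line, but never depends on the parameter $\theta$ introduced below.

Let $\{e_i\}$ be an orthonormal basis of $(\ker\CQ)^\perp$ made of eigenvectors of $\CQ$. Integrands with respect to $W$ are Hilbert--Schmidt operators on $\CQ^{1/2}E$, and are measured in the norm of the inner product
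\[
\qv{S,S'}_2:=\sum_i\qv{S\CQ e_i,S'e_i}.
\]
On $\CL(E;H)$ this norm is at most $(\operatorname{Tr}\CQ)^{1/2}$ times the operator norm.

As in \cite{BCQ25}, the operator $A$ is self-adjoint and negative definite, with compact inverse. Let $V:=D((-A)^{1/2})$, with $|x|_V^2:=|x|^2+|(-A)^{1/2}x|^2$. Then $V\subset H\subset V'$ is a Gelfand triple and the embedding $V\subset H$ is compact. For a process $f$ we use the \emph{pathwise} norms
\[
|f|_\infty:=\sup_{t\le T}|f(t)|,\qquad
\|f\|:=\Big(\int_0^T|f(t)|^2dt\Big)^{1/2},\qquad
\|f\|_V:=\Big(\int_0^T|f(t)|_V^2dt\Big)^{1/2}.
\]

\begin{ass}\label{ass}\leavevmode
\begin{itemize}
\item[(H1)] $A\in\CL(V;V')$, and $\qv{Ax,x}\le\lambda|x|^2-K_1|x|_V^2$ on $V$ for some $\lambda\ge0$ and $K_1>0$.
\item[(H2)] $F:H\times U\to H$ and $G:H\times U\to\CL(E;H)$ are G\^ateaux differentiable, with bounded derivatives.
\item[(H3)] $L:H\times U\to\rr$ and $\Phi:H\to\rr$ are G\^ateaux differentiable, $\nabla\Phi$ is continuous, and
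\[
|\nabla L(x,w)|\le K(1+|x|+|w|),\qquad |\nabla\Phi(x)|\le K(1+|x|).
\]
\item[(H4)] $h:H\to\rr^d$ is bounded and G\^ateaux differentiable, with bounded derivative.
\end{itemize}
\end{ass}

\begin{rem}\label{rem:ass}
In \cite{BCQ25} the derivatives of $F$, $G$ and $L$ are also required to be continuous, which we do not need. On the other hand, (H4) as printed there asks only that $h$ be bounded and continuous. That cannot be meant literally, because the adjoint equation contains $\nabla h$. Our (H4) is the condition stated in the sequel \cite[Assumption 2.1]{CQY25}.
\end{rem}

We use two standard facts about variational solutions; see \cite{KR81} or \cite[Theorems 4.2.4 and 4.2.5]{LR15}, combined with stopping and polarization. First, for each control, \eqref{sde} has a unique adapted solution with paths in $C([0,T];H)\cap L^2(0,T;V)$. Second, let $f_1,f_2$ be adapted processes with such paths, and let $df_j=a_j\,dt+dm_j$, where $a_j\in L^2(0,T;V')$ a.s.\ and $m_j$ is a continuous $H$-valued local martingale. Then
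\begin{equation}\label{ito}
d\qv{f_1,f_2}=\big(\qv{a_1,f_2}+\qv{a_2,f_1}\big)dt+\qv{f_2,dm_1}+\qv{f_1,dm_2}+d[m_1,m_2],
\end{equation}
where $[\cdot,\cdot]$ is the scalar quadratic covariation.

For $\alpha\in\rr$, the variable $(M^u)^\alpha$ is the terminal value of an exponential martingale multiplied by $\exp\{\frac12(\alpha^2-\alpha)\|h(X^u)\|^2\}$. Since $h$ is bounded,
\begin{equation}\label{Mmom}
\sup_u\EE\,(M^u)^\alpha<\infty\qquad\text{for every }\alpha\in\rr .
\end{equation}

\subsection{A reference example}

The heat equation treated numerically in \cite{BCQ25} satisfies Assumption~\ref{ass}. There $H=U=E$ is $L^2$ of an interval, $A$ is the Dirichlet Laplacian, $G$ is constant, and
\[
F(x,w)=w,\quad h^k(x)=\arctan\qv{x,\sigma_k},\quad L(x,w)=\tfrac12(|x|^2+|w|^2),\quad \Phi(x)=\tfrac12|x|^2,
\]
with fixed $\sigma_1,\dots,\sigma_d\in H$. For $\CU=U$, the necessary condition proved below becomes $u^\star(t)=-\EE^\QQ[Q(t)\,|\,\CF_t^Y]$, in the notation of the next subsection.

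\subsection{Stochastic maximum principle}

Fix $u^\star\in\CU_{ad}$, and write $X^\star$, $\QQ$ and $B$ for the corresponding state, measure and observation noise. The Hamiltonian is
\begin{equation}\label{Ham}
\CH(t,x,w):=\qv{F(x,w),Q(t)}+\qv{G(x,w),q_1(t)}_2+L(x,w)+h^k(x)c_2^k(t),
\end{equation}
where $(Q,q_1,q_2)$ and $(C,c_1,c_2)$ solve the adjoint equations
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dQ(t)&=-\big[A^*Q(t)+\nabla_x\CH(t,X^\star(t),u^\star(t))\big]dt+q_1(t)\,dW(t)+q_2^k(t)\,dB^k(t),\\
dC(t)&=-L(X^\star(t),u^\star(t))\,dt+c_1(t)\,dW(t)+c_2^k(t)\,dB^k(t),\\
Q(T)&=\nabla\Phi(X^\star(T)),\qquad C(T)=\Phi(X^\star(T)).
\end{aligned}\right.
\end{equation}
A solution consists of progressively measurable processes such that $Q$ has paths in $C([0,T];H)\cap L^2(0,T;V)$, $C$ is real and continuous, and $q_1,q_2,c_1,c_2$ are a.s.\ square integrable in time. This is the system (2.4) of \cite{BCQ25}. The Hamiltonian there has the additional term $\qv{Ax,Q(t)}$, which does not involve the control and which accounts for $A^*Q$ in \eqref{adj}.

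We write $\nabla_x\CH(t)$ and $\nabla_u\CH(t)$ for the gradients of $\CH(t,\cdot,\cdot)$ in the state and the control at the point $(X^\star(t),u^\star(t))$. With all coefficients evaluated at this point, and $\nabla_u^*$ denoting the adjoint of the derivative,
\[
\nabla_u\CH(t)=\nabla_u^*F\,Q(t)+\nabla_uL+\sum_i\nabla_u^*[G\CQ e_i]\,q_1(t)e_i .
\]

\begin{thm}\label{thm:SMP}
Let {\rm(H1)--(H4)} hold and let $u^\star\in\CU_{ad}$. Let $(Q,q_1,q_2)$, $(C,c_1,c_2)$ be a solution of \eqref{adj} such that, for some $r\in(1,2)$,
\begin{equation}\label{N}
N:=1+\|u^\star\|+|X^\star|_\infty+|Q|_\infty+\|q_1\|+\|q_2\|+\|c_1\|+\|c_2\|\in L^r(\PP).
\end{equation}
Let $g$ be an $\CF^Y$-progressively measurable version of $g(t):=\EE^\QQ[\nabla_u\CH(t)\,|\,\CF^Y_t]$.
\begin{itemize}
\item[(i)] The G\^ateaux derivative of $J$ at $u^\star$ is $g$, in the following sense. If $v$ is a control with $\EE\|v\|^p<\infty$ for some $p>r/(r-1)$, then $J(u^\star+\theta v)$ is finite for $|\theta|\le1$, and
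\begin{equation}\label{grad}
\frac{d}{d\theta}J(u^\star+\theta v)\Big|_{\theta=0}=\EE^\QQ\int_0^T\qv{g(t),v(t)}\,dt .
\end{equation}
\item[(ii)] If $u^\star$ is optimal, then for $dt\otimes d\PP$-almost every $(t,\omega)$,
\begin{equation}\label{smp}
\big\langle\EE^\QQ[\nabla_u\CH(t)\,|\,\CF^Y_t],\,w-u^\star(t)\big\rangle\ge0\qquad\text{for all }w\in\CU .
\end{equation}
In particular, this holds with $w=v(t)$ for every $v\in\CU_{ad}$.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:mom}
(a) The theorem of \cite{BCQ25} is stated for square-integrable state and adjoint processes, whose existence is quoted beforehand. No moment condition on controls is written down there. We read square integrability of the control as part of that setting, since otherwise even the state need not be square integrable. If $N$ is square integrable under $\PP$ or under $\QQ$, then \eqref{N} holds for every $r\in(1,2)$, by \eqref{Mmom} and H\"older's inequality. So Theorem~\ref{thm:SMP} contains \cite[Theorem 2.3]{BCQ25}, and in that setting (i) holds for every $p>2$.

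(b) Square-integrable adjoint processes exist, for example, if $\{\CF_t\}$ is generated by $(W,Y)$ and $\EE\|u^\star\|^4<\infty$. Indeed, after substituting $dB=dY-h(X^\star)dt$, the equations for $C+\int_0^\cdot L\,dt$ and then for $Q$ are linear backward equations under $\PP$ with bounded lower-order coefficients and square-integrable data; see \cite{Ben83,HP91,DM09}. We do not use this in the proof.

(c) One cannot take $p=2$ in (i). Let $d=1$, $U=\rr$, $h=1$, $F=G=\Phi=0$, $L(x,w)=w^2$ and $u^\star=0$. Choose an $\CF^Y_{T/2}$-measurable $\zeta$ with $\EE\zeta^2<\infty$ and $\EE[e^{Y(T/2)}\zeta^2]=\infty$. Then $v=\zeta\mathbf 1_{(T/2,T]}$ is square integrable, but $J(\theta v)=\infty$ for all $\theta\ne0$.
\end{rem}

To prove Theorem~\ref{thm:SMP}, we drop the stars and fix $v$ and $p$ as in (i). For $|\theta|\le1$, let $X_\theta$, $M_\theta$, $\QQ_\theta$, $B_\theta$ and $Z_\theta$ correspond to the control $u_\theta:=u+\theta v$. Put
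\[
\xi_\theta:=X_\theta-X,\qquad \dl F:=F(X_\theta,u_\theta)-F(X,u),
\]
and define $\dl G$, $\dl L$, $\dl h$ and $\dl\CH$ in the same way. The adjoint processes are always those of $u$. We have
\begin{equation}\label{xi}
d\xi_\theta=(A\xi_\theta+\dl F)\,dt+\dl G\,dW,\qquad \xi_\theta(0)=0,\qquad |\dl F|+|\dl G|\le K(|\xi_\theta|+|\theta v|).
\end{equation}
The first lemma is the usual Lipschitz estimate for \eqref{sde}. We include its proof for completeness.

\begin{lem}\label{lem:lip}
The random variables
\[
\eta_\theta:=\frac{|\xi_\theta|_\infty+\|\xi_\theta\|_V}{|\theta|}+\|v\|,\qquad 0<|\theta|\le1,
\]
are bounded in $L^p(\PP)$.
\end{lem}

\begin{proof}
Set
\[
y(t):=\sup_{s\le t}|\xi_\theta(s)|^2+\int_0^t|\xi_\theta|_V^2\,ds,\qquad
a(t):=\int_0^t(|\xi_\theta|^2+|\theta v|^2)\,ds .
\]
By \eqref{ito}, \eqref{xi} and (H1), we have $y(t)\le Ka(t)+K\sup_{s\le t}|\int_0^s\qv{\xi_\theta,\dl G\,dW}|$. The quadratic variation of the stochastic integral is at most $Kya$. Stop all processes when $y$ reaches $n$. The Burkholder--Davis--Gundy inequality gives
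\[
\EE\,y(t)^{p/2}\le K\EE\,a(t)^{p/2}+K\EE\,(y(t)a(t))^{p/4}\le\tfrac12\EE\,y(t)^{p/2}+K\EE\,a(t)^{p/2}.
\]
Hence $\EE\,y(t)^{p/2}\le K\int_0^t\EE\,y(s)^{p/2}ds+K|\theta|^p\,\EE\|v\|^p$. Apply Gronwall's lemma and let $n\to\infty$.
\end{proof}

Since $p>r$ and $1/r+1/p<1$, H\"older's inequality with \eqref{Mmom}, \eqref{N} and Lemma~\ref{lem:lip} shows that
\begin{equation}\label{UI}
M_\theta\,(N+\eta_\theta)(1+\eta_\theta),\quad 0<|\theta|\le1,\quad\text{is bounded in $L^s(\PP)$ for some $s>1$.}
\end{equation}
The next lemma is the main step.

\begin{lem}\label{lem:id}
For $0<|\theta|\le1$, the variable $Z_\theta$ is $\QQ_\theta$-integrable and
\begin{equation}\label{id}
J(u_\theta)-J(u)=\EE^{\QQ_\theta}[R_\theta],\qquad R_\theta:=\int_0^T\rho_\theta(t)\,dt+\tau_\theta,
\end{equation}
where
\begin{align*}
\rho_\theta&:=\dl\CH-\qv{\nabla_x\CH,\xi_\theta}+\dl h^k\qv{q_2^k,\xi_\theta},\\
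\tau_\theta&:=\Phi(X_\theta(T))-\Phi(X(T))-\qv{\nabla\Phi(X(T)),\xi_\theta(T)}.
\end{align*}
Moreover, $|R_\theta|\le K|\theta|(N+\eta_\theta)\eta_\theta$.
\end{lem}

\begin{proof}
By (H2)--(H4) and the mean value theorem,
\begin{equation}\label{gamma}
|\rho_\theta|\le\gamma_\theta\,(|\xi_\theta|+|\theta v|),\qquad |\nabla_u\CH|\le\gamma_\theta,
\end{equation}
where
\[
\gamma_\theta:=K(1+|X|+|u|+|Q|+|q_1|+|q_2|+|c_2|+|\xi_\theta|+|v|).
\]
Likewise $|\tau_\theta|\le K(1+|X(T)|+|\xi_\theta(T)|)|\xi_\theta(T)|$. Since $\|\gamma_\theta\|\le K(N+\eta_\theta)$, the bound on $R_\theta$ follows from the Cauchy--Schwarz inequality.

Now consider
\[
S(t):=C(t)+\qv{Q(t),\xi_\theta(t)}+\int_0^tL(X_\theta,u_\theta)\,ds,
\]
for which $S(0)=C(0)$ and $S(T)=Z_\theta-\tau_\theta$. Apply \eqref{ito} to \eqref{adj} and \eqref{xi}. The terms containing $A$ cancel, and we get
\begin{align*}
dS={}&\big[\dl L+\qv{\dl F,Q}+\qv{\dl G,q_1}_2-\qv{\nabla_x\CH,\xi_\theta}\big]dt+\big(c_2^k+\qv{q_2^k,\xi_\theta}\big)dB^k\\
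&+c_1\,dW+\qv{\xi_\theta,q_1\,dW}+\qv{Q,\dl G\,dW}.
\end{align*}
By \eqref{Y}, $dB=dB_\theta+\dl h\,dt$. This substitution turns the drift into $\rho_\theta$, so that
\begin{equation}\label{path}
Z_\theta=C(0)+R_\theta+m_\theta(T),
\end{equation}
where $m_\theta$ is the sum of the stochastic integrals with respect to $W$ and $B_\theta$. It is a local martingale under $\QQ_\theta$, and $[m_\theta,m_\theta]_T^{1/2}\le KN(1+\eta_\theta)$. This bound is $\QQ_\theta$-integrable by \eqref{UI}. Hence $m_\theta$ is a $\QQ_\theta$-martingale.

For $\theta=0$ the same computation gives $Z_0=C(0)+m_0(T)$ with $[m_0,m_0]_T^{1/2}\le N\in L^1(\QQ)$. So $C(0)$ is $\QQ$-integrable, with mean $J(u)$. The measures $\QQ_\theta$ and $\QQ$ both agree with $\PP$ on $\CF_0$, so the same is true under $\QQ_\theta$. Finally, $R_\theta$ is $\QQ_\theta$-integrable by \eqref{UI}. Taking $\QQ_\theta$-expectations in \eqref{path} gives \eqref{id}.
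\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SMP}]
(i) Put $D:=\int_0^T\qv{\nabla_u\CH,v}\,dt$. We first show that $R_\theta/\theta\to D$ in probability as $\theta\to0$. It is enough to do so along sequences $\theta=\theta_n$ with $\sum_n\theta_n^2<\infty$. For such a sequence, Lemma~\ref{lem:lip} gives $\EE\sum_n(|\xi_{\theta_n}|_\infty^2+\|\xi_{\theta_n}\|_V^2)<\infty$. Thus, almost surely, $|\xi_\theta|_\infty\to0$ and $|\xi_\theta(t)|_V\to0$ for a.e.\ $t$. Fix such an $\omega$, and write
\[
|\rho_\theta-\theta\qv{\nabla_u\CH,v}|=\eps_\theta\,(|\xi_\theta|_V+|\theta v|),\qquad
|\tau_\theta|=\eps_\theta'\,|\xi_\theta(T)|,
\]
with the convention $0/0=0$. Since $\nabla\Phi$ is continuous, $\eps'_\theta\to0$.

For fixed $t$, the function $\CH(t,\cdot,\cdot)$ is locally Lipschitz and G\^ateaux differentiable. Its difference quotients are therefore equi-Lipschitz in the direction, and converge uniformly on compact sets of directions. The set $\{(y,w):w\in\rr v(t),\ |y|_V+|w|\le1\}$ is relatively compact in $H\times U$. Hence, for a.e.\ $t$,
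\[
\dl\CH-\qv{\nabla_x\CH,\xi_\theta}-\theta\qv{\nabla_u\CH,v}=o(|\xi_\theta|_V+|\theta v|).
\]
The remaining term of $\rho_\theta$ is bounded by $K|q_2||\xi_\theta|^2$. So $\eps_\theta(t)\to0$ for a.e.\ $t$. By \eqref{gamma}, $\eps_\theta\le2\sup_n\gamma_{\theta_n}\in L^2(0,T)$, and dominated convergence gives $\|\eps_\theta\|\to0$. As $\eta_\theta$ is bounded in probability, we conclude that
\[
|R_\theta/\theta-D|\le(\|\eps_\theta\|+\eps'_\theta)\,\eta_\theta\longrightarrow0\quad\text{in probability.}
\]

Next, $h$ is bounded and $\EE\|\dl h\|^2\le K\theta^2$. So the exponent in \eqref{M} converges in $L^2(\PP)$, and $M_\theta\to M_0$ in probability. The variables $M_\theta R_\theta/\theta$ are uniformly integrable, by Lemma~\ref{lem:id} and \eqref{UI}. Vitali's theorem now yields
\[
\frac{J(u_\theta)-J(u)}{\theta}=\EE\Big[M_\theta\frac{R_\theta}{\theta}\Big]\longrightarrow\EE[M_0D]=\EE^\QQ\int_0^T\qv{\nabla_u\CH(t),v(t)}\,dt .
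\]
Because $\|\nabla_u\CH\|\le KN$, the process $|\nabla_u\CH|(1+|v|)$ is $dt\otimes d\QQ$-integrable by \eqref{UI}. Conditioning the integrand on $\CF^Y_t$ gives \eqref{grad}.

(ii) Fix $w\in\CU$ and $n\ge1$, and set
\[
\Gamma:=\{(t,\omega):\qv{g(t),w-u(t)}<0,\ |u(t)|\le n\},\qquad v:=\mathbf 1_\Gamma\,(w-u).
\]
Then $v$ is a bounded control, so (i) applies to it. For $\theta\in[0,1]$ we have $u+\theta v\in\CU_{ad}$, by the convexity of $\CU$ and Lemma~\ref{lem:id}. Optimality and \eqref{grad} give
\[
\EE^\QQ\int_0^T\mathbf 1_\Gamma\,\qv{g(t),w-u(t)}\,dt\ge0 .
\]
The integrand is negative on $\Gamma$, and $\QQ$ is equivalent to $\PP$. Hence $\Gamma$ is $dt\otimes d\PP$-null. Take the union of these sets over all $n$ and over $w$ in a countable dense subset of $\CU$. Outside this union, \eqref{smp} holds for all $w\in\CU$ by continuity in $w$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

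In the identity \eqref{id}, the effect of the control on the law of the observations enters through the single substitution $dB=dB_\theta+\dl h\,dt$. This substitution produces the term $h^kc_2^k$ of the Hamiltonian, and one further term that is quadratic in the increment of the state. It takes the place of the variational equation for the density in \cite{BCQ25}, and of the duality relation and the Lipschitz estimate for the density in \cite{TM16}.

Optimality was used only against bounded perturbations of $u^\star$. Under the hypotheses of Theorem~\ref{thm:SMP}, the condition \eqref{smp} therefore also holds for minimizers over smaller classes of controls that are stable under such perturbations, such as those defined by moment conditions in \cite{TM16,CQY25}. Nonconvex control sets and space-time white noise are not treated here.

\end{document}
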